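\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\s}{\bm{s}}
\newcommand{\Ex}{\mathbf{E}}

\title{Exact Stability and the Number of Paid Players\\ in Social Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordination game with asymmetric relationships may have no pure Nash Equilibrium, and a central authority must then pay some players to keep them in place. Earlier work bounds the size of these payments. We ask how many players must receive one. We consider finite games in which a player's utility depends only on her strategy and on the set of players who share it, and does not decrease when that set grows. We show that every such game has an outcome in which at least a fraction $3-2\sqrt2>1/6$ of the players play exact best responses and so need no payment. The bound does not depend on the number $m$ of strategies, on the asymmetry of relationships, or on complementarities. No fraction above $2/3$ can be guaranteed once $m\ge3$. Our proof combines exponential clocks with a fixed point theorem and is not efficient, but a simple elimination algorithm leaves a fraction $1/(1+\ln m)$ of the players unpaid in polynomial time. We also show that in some outcome all but an $\epsilon$ fraction of the players have fewer than $\frac4\epsilon\ln\frac4\epsilon$ profitable deviations, and that no constant fraction can be left unpaid if monotonicity is dropped.
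\end{abstract}

\section{Introduction}
People who choose a technology, a project or a location weigh their own taste against the company they will have. When some of them care about others more than those others care about them, there may be no outcome in which everyone is satisfied. Anshelevich and Sekar~\cite{AS} illustrate this with the following instance of their Social Coordination Game (SCG).

\medskip\noindent\textbf{Example.} There are three players and three strategies, both numbered modulo 3. Player $j$ values strategy $j$ at $\sqrt2$, strategy $j+1$ at $1$ and the remaining strategy at $0$. She gains one further unit if she makes the same choice as player $j+1$. In every outcome, somebody wants to move.
\medskip

Their remedy is to offer incentives. They show that every SCG has an outcome in which nobody can gain more than a factor $1.618$ by deviating, and they bound the total payment needed to stabilize the social optimum. These guarantees leave two issues open.
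\begin{enumerate}
\item \textbf{The number of contracts.} A small budget may still be spread over every player. Each recipient has to be identified, contracted with and monitored, however little she receives.
\item \textbf{Complementarities.} If a group can be worth much more than its parts, then no bounded approximation factor can be guaranteed at all~\cite{AS}.
\end{enumerate}

\textbf{Counting the Paid Players.} We therefore ask: \emph{how many players must be paid in order to stabilize some outcome?} A player needs no payment exactly when she is already playing a best response. In the example it is enough to pay one player in three. In an arbitrary game almost everybody may have to be paid. For instance, if $m$ players each name a residue modulo $m$, and player $i$ wants the sum to be $i$, then exactly one of them is best-responding in every outcome. With many strategies, one might expect interlocking copies of the example to do similar damage. We show that this cannot happen in a coordination game.

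\subsubsection*{The Model}
There is a set $N$ of $n$ players and a common set $M=\{1,\dots,m\}$ of strategies. Player $i$ receives utility $u_i(k,S)$ if she chooses $k$ and $S\subseteq N\setminus\{i\}$ is the set of other players who choose $k$. The game is \emph{monotone} if
$$u_i(k,S)\le u_i(k,T)\qquad\text{whenever } S\subseteq T .$$
These are the Generalized SCGs of~\cite{AS} in which company never hurts. An important special case is the basic model of~\cite{AS}, which we call the \emph{additive SCG}:
$$u_i(k,S)=w_i^k+\sum_{j\in S}\gamma_{ij}w(i,j).$$
Here all parameters are non-negative, $w(i,j)=w(j,i)$, and $\gamma_{ij}+\gamma_{ji}=1$.

Given an outcome $\s=(s_1,\dots,s_n)$, let $X_k(\s)$ be the set of players who choose $k$. The \emph{value} of strategy $k$ to player $i$ is
$$V_{ik}(\s)=u_i\big(k,X_k(\s)\setminus\{i\}\big),$$
and her utility is $u_i(\s)=V_{is_i}(\s)$. Strategy $k$ is a \emph{profitable deviation} if $V_{ik}(\s)>u_i(\s)$. A player with no profitable deviation is \emph{content}, and $c(\s)$ denotes the number of content players. As in~\cite{AS}, a payment is made only to a player who keeps her prescribed strategy. To turn $\s$ into a Nash Equilibrium, it is thus necessary and sufficient to pay the $n-c(\s)$ players who are not content. All deviations in this paper are unilateral, and our algorithms need only evaluate the functions $u_i$.

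\subsection{Our Contributions.}
Our main result is that a constant fraction of the players can always be left unpaid.
\begin{itemize}
\item (Theorem~\ref{thm:main}) Every monotone game has a lottery over outcomes under which each player is content with probability at least $3-2\sqrt2\approx0.1716$. In particular, some outcome has more than $n/6$ content players.
\end{itemize}
The statement is purely ordinal, so it holds under arbitrary asymmetry and arbitrary complementarities. Its proof uses Brouwer's theorem and does not give an efficient algorithm. We can, however, come within a logarithmic factor efficiently.
\begin{itemize}
\item (Theorem~\ref{thm:alg}) In every monotone game, an outcome with at least $n/H_m$ content players can be computed in polynomial time. Here $H_m=1+\frac12+\dots+\frac1m\le1+\ln m$.
\end{itemize}
Table~\ref{tab:summary} compares these guarantees. We also show the following.
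\begin{itemize}
\item For monotone games with $m=3$ the right fraction is exactly $2/3$. No larger fraction can be guaranteed for any $m\ge3$, even in additive SCGs.
\item For every $\epsilon\in(0,1)$, every monotone game has an outcome in which all but $\epsilon n$ players have fewer than $\frac4\epsilon\ln\frac4\epsilon$ profitable deviations. No bound independent of the size of the game holds for \emph{all} players.
\item In additive SCGs, we can keep a fraction $1-\epsilon$ of the optimum welfare and leave at least $(3-2\sqrt2)\lfloor\epsilon n/2\rfloor$ players unpaid. The linear dependence on $\epsilon n$ is best possible.
\item Without monotonicity, the fraction of content players can be $O(\sqrt{\log m/m})$ in every outcome.
\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabular}{l|cccc}
 & $m=3$ & $m=10$ & $m=1000$ & $m\to\infty$\\ \hline
Arbitrary games (tight) & $1/3$ & $0.1$ & $0.001$ & $0$\\
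Monotone games, polynomial time & $2/3$ & $0.341$ & $0.133$ & $0$\\
Monotone games, existence & $2/3$ & $0.341$ & $0.171$ & $0.171$
\end{tabular}
\caption{The fraction of players that we can guarantee to leave unpaid.}
\label{tab:summary}
\end{table}

\subsection{Related Work.}
Games in which players choose among common alternatives and benefit from company were studied by Konishi, Le Breton and Weber~\cite{KLW}. With two alternatives a pure Nash Equilibrium exists, while with three or more it requires further assumptions. For additive utilities, Anshelevich and Sekar~\cite{AS} give a sufficient condition on the shares $\gamma_{ij}$, and Kleer and Sch\"afer~\cite{KS} characterize the sharing rules under which best-response dynamics converge. Apt, Simon and Wojtczak~\cite{ASW} study directed graphs with player-specific strategy sets, where deciding existence is NP-complete.

Work on incentives has mostly measured the total subsidy~\cite{AS,Bachrach} or the factor by which a player can gain~\cite{AS,RS}. Rahn and Sch\"afer~\cite{RS} also fix the strategies of a limited number of players. They do so to raise welfare, in games where a Nash Equilibrium already exists.

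Closest to our question is the work of Ahunbay et al.~\cite{Ahunbay} on general games, which builds on the satisficing equilibria of Pradelski and Tarbush~\cite{PT}. They study outcomes in which a given fraction of the players choose one of their top responses. In particular, they show that making a fraction $1/m$ of the players best-respond is tractable, and that any larger fraction is NP-hard. We know of no earlier work on this fraction in coordination games, and of no earlier guarantee for them that improves on the order $1/m$, even in the additive case.

\textbf{Sources of our techniques.} Sampling with shared exponential clocks is a known way to correlate choices. Buchbinder, Naor and Schwartz~\cite{BNS} use it for Multiway Cut. Angel and Spinka~\cite{AnSp} compute the probability that two such samples agree, which gives a special case of our Lemma~\ref{lem:overlap}. The proofs of Lemmas~\ref{lem:tail} and~\ref{lem:overlap} adapt classical arguments about ``new better than used'' lifetimes~\cite{BP}, and the superposition step also appears in the study of threshold functions~\cite{BT}. Rounding a stable lottery to obtain an ordinal guarantee is a theme in committee selection~\cite{JMW}. Our elimination algorithm resembles instant-runoff voting, and a similar harmonic sum arises for the reverse greedy algorithm for $k$-median~\cite{CKY}.

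\section{Preliminaries and Warm-up Results}
Let $best(i)=\max_k u_i(k,\emptyset)$ be the utility that player $i$ can secure on her own. A strategy that attains this maximum is a \emph{favorite} of $i$. We will repeatedly use the fact that a strategy chosen by nobody is worth at most $best(i)$ to player $i$.

\subsubsection*{Games with Three Strategies}
The first case in which payments may be needed is $m=3$. It can be settled with the two-strategy algorithm of~\cite{AS}.

\begin{proposition}\label{prop:three}
In a monotone game with $m=3$, an outcome with at least $2n/3$ content players can be computed in polynomial time. For every $m\ge3$ and every $n$ divisible by $3$, there is an additive SCG in which no outcome has more than $2n/3$ content players.
\end{proposition}
\begin{proof}
Some strategy, say $3$, is the unique favorite of at most $n/3$ players. Place everybody at strategy $1$. As long as some player at $1$ strictly prefers $2$, move her there. The value of $2$ only rises and the value of $1$ only falls, so nobody wishes to return. In the final outcome $\s$, every player therefore has
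$$u_i(\s)=\max\{V_{i1}(\s),V_{i2}(\s)\}\ge\max\{u_i(1,\emptyset),u_i(2,\emptyset)\}.$$
Strategy $3$ is empty, so it can be a profitable deviation only for a player whose unique favorite it is.

For the second claim, take the example from the introduction and give any additional strategies intrinsic value $0$. Suppose that all three players are content. Each then has utility at least $\sqrt2$, so player $j$ is either at $j$, or at $j+1$ together with player $j+1$. In particular player $j+1$ is not at $j$, so strategy $j$ is worth exactly $\sqrt2$ to player $j$. It follows that player $j$ is at $j$ if and only if player $j+1$ is not at $j+1$. This is impossible around a cycle of length three. Now take $n/3$ copies with no relationships between them.
\end{proof}

\section{Computing Outcomes with Many Content Players}
Two outcomes suggest themselves. If all players choose their favorites, each receives at least $best(i)$ but may envy another group. If all players choose the same strategy, there is no other group to envy, but they may receive less than $best(i)$. Our algorithm passes from the first outcome to the second by closing one strategy at a time.

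\begin{algorithm}[htbp]
\caption{Elimination}\label{alg:elim}
\begin{algorithmic}[1]
\STATE Declare all strategies open. Let $\s^m$ place each player at a favorite.
\FOR{$j=m,m-1,\dots,2$}
\STATE Close an open strategy that has the fewest content players in $\s^j$.
\STATE Obtain $\s^{j-1}$ by simultaneously moving each player $i$ at that strategy to a remaining open strategy $l$ that maximizes $V_{il}(\s^j)$.
\ENDFOR
\STATE Return the outcome among $\s^m,\dots,\s^1$ with the most content players.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
In every monotone game, Algorithm~\ref{alg:elim} returns an outcome with at least $n/H_m$ content players, using $O(nm^2)$ evaluations of utilities.
\end{theorem}
\begin{proof}
Call a player \emph{harmed} if, for some $j\ge2$, she is content in $\s^j$ and her strategy is the one closed in that round. In $\s^j$ all players are at the $j$ open strategies, so this round harms at most $c(\s^j)/j$ players.

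We claim that a player $i$ who is never harmed has $u_i(\s^j)\ge best(i)$ for all $j$. This holds for $j=m$ by monotonicity. Suppose that it holds for some $j\ge2$. If her strategy stays open, then her group can only grow. If it is closed, then she is not content, so some other strategy $l$ satisfies
$$V_{il}(\s^j)>u_i(\s^j)\ge best(i).$$
Strategies closed in earlier rounds are empty, so $l$ is open. She therefore moves to a strategy worth at least $V_{il}(\s^j)$, and the other arrivals can only raise its value. This proves the claim.

In $\s^1$ all strategies but one are empty, so every player who is never harmed is content there. Hence
$$n\le c(\s^1)+\sum_{j=2}^m\frac{c(\s^j)}{j}\le H_m\cdot\max_j c(\s^j).$$
Each of the $m$ outcomes requires $nm$ evaluations.
\end{proof}

\section{A Constant Fraction of Content Players}\label{sec:main}
The logarithm in Theorem~\ref{thm:alg} arises because different players may be content at different stages. A player who finds few strategies acceptable needs many of them to be open. A player who is tempted by most strategies may be content only when few are left. We now construct a lottery that serves both kinds of player at once.

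\textbf{Exponential Clocks.} Let $E=(E_0,E_1,\dots,E_m)$ be independent exponential random variables of mean one. There is one clock for each strategy, and $E_0$ is used only to break ties between utilities. Give each player $i$ a probability vector $x_i=(x_{i1},\dots,x_{im})$, and define the outcome $\s(x,E)$ by
$$s_i(x,E)=\arg\max_{k\in M}\ x_{ik}/E_k,$$
with ties going to the smallest index. Player $i$ chooses $k$ with probability $x_{ik}$. Since the clocks are shared, a strategy with a small clock attracts many players together.

For $k\in M$, call a Borel set $A\subseteq(0,\infty)^{m+1}$ \emph{$k$-favorable} if
$$E\in A\quad\text{and}\quad E'_l/E'_k\ge E_l/E_k\ \text{ for all } l\in\{0,\dots,m\}\qquad\Longrightarrow\qquad E'\in A .$$
The event $s_j=k$ is $k$-favorable, since it is defined by lower bounds on the quantities $x_{jk}E_l/E_k$. Increasing the ratios $E_l/E_k$ can therefore only enlarge $X_k$. By monotonicity, it can only raise $V_{ik}$. Thus both ``player $i$ chooses $k$'' and ``strategy $k$ has a high value to player $i$'' are $k$-favorable events.

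We first show that any two $k$-favorable events overlap substantially, however rare they are. We then choose $x$ so that these two events have comparable probabilities for every $i$ and $k$.

A $k$-favorable event $A$ has the form $\{E_{-k}/E_k\in U_A\}$ for an upward closed set $U_A$, where $E_{-k}$ lists the clocks other than $E_k$. For $t>0$ let
$$f_A(t)=\Pr[E_{-k}/t\in U_A].$$
This is the conditional probability of $A$ given $E_k=t$, and it is non-increasing in $t$.

\begin{lemma}\label{lem:tail}
If $A$ is $k$-favorable and has probability $p>0$, then for all $T\ge0$,
$$\int_T^\infty e^{-t}f_A(t)\,dt\le p\,e^{-T/p}.$$
\end{lemma}
\begin{proof}
Let $E'$ be an independent copy of $E$. The coordinatewise minimum of $E_{-k}/t$ and $E'_{-k}/t'$ consists of independent exponentials of rate $t+t'$, so it has the law of $E_{-k}/(t+t')$. If the minimum lies in $U_A$, then so do both vectors. Hence $f_A(t+t')\le f_A(t)f_A(t')$.

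The function $g(t)=e^{-t}f_A(t)$ satisfies the same inequality. Put $R(T)=\int_T^\infty g(t)\,dt$, so that $R(0)=p$. For $T>0$ we have
$$R(T)=\int_0^\infty g(T+t)\,dt\le p\,g(T).$$
The function $R$ is absolutely continuous, with $R'=-g$ almost everywhere. It follows that $e^{T/p}R(T)$ is non-increasing.
\end{proof}

\begin{lemma}\label{lem:overlap}
If $A$ and $B$ are $k$-favorable and have probabilities $p,q>0$, then
$$\Pr[A\cap B]\ \ge\ \frac1{1/p+1/q-1}\ \ge\ \frac{pq}{p+q}.$$
\end{lemma}
\begin{proof}
Lemma~\ref{lem:tail} gives $\int_0^Te^{-t}f_A(t)\,dt\ge\int_0^Te^{-t/p}\,dt$ for all $T\in[0,\infty]$. The upper level sets of a non-increasing function $h:(0,\infty)\to[0,1]$ are intervals starting at $0$. Integrating over these level sets, we obtain
\begin{equation}\label{eq:compare}
\int_0^\infty e^{-t}f_A(t)h(t)\,dt\ge\int_0^\infty e^{-t/p}h(t)\,dt .
\end{equation}
The same holds for $B$, with $q$ in place of $p$.

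Harris's inequality~\cite{Harris} states that increasing events of independent real random variables are non-negatively correlated. Thus $f_{A\cap B}(t)\ge f_A(t)f_B(t)$. We apply~\eqref{eq:compare} first to $A$ with $h=f_B$, and then to $B$ with $h(t)=e^{-(1/p-1)t}$:
\begin{align*}
\Pr[A\cap B]&\ge\int_0^\infty e^{-t}f_A(t)f_B(t)\,dt\ \ge\ \int_0^\infty e^{-t/p}f_B(t)\,dt\\
&\ge\int_0^\infty e^{-t/q}e^{-(1/p-1)t}\,dt\ =\ \frac1{1/p+1/q-1}.\qedhere
\end{align*}
\end{proof}

In the next lemma, $A_{ik}$ is the event that strategy $k$ clears a threshold set for player $i$. The threshold is chosen so that $\lambda$ strategies clear it on average.

\begin{lemma}\label{lem:fixed}
For every monotone game and every $\lambda\in(0,m]$, there are probability vectors $x=(x_i)_{i\in N}$ and events $A_{ik}$ such that, for all $i\in N$ and $k,l\in M$:
\begin{enumerate}
\item[(a)] $A_{ik}$ is $k$-favorable;
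\item[(b)] if $E\in A_{ik}$ and $V_{il}(\s(x,E))>V_{ik}(\s(x,E))$, then $E\in A_{il}$;
\item[(c)] $\Pr[A_{ik}]=\lambda x_{ik}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the order of each player's utilities matters, so we may assume that they lie in $\{1,\dots,L\}$ for some integer $L$. For any $x$ and any $\theta\in[1,L+1]$, define
$$Z_{ik}(x,E)=V_{ik}(\s(x,E))+\frac{E_0}{E_0+E_k},\qquad p_{ik}(x,\theta)=\Pr[Z_{ik}(x,E)\ge\theta].$$
The added term lies in $(0,1)$ and increases with $E_0/E_k$. Hence, for any $x$ and any thresholds $\theta_i$, the events $A_{ik}=\{Z_{ik}\ge\theta_i\}$ satisfy (a) and (b). It remains to arrange (c).

We first check that $p_{ik}$ is continuous. Fix $(x,\theta)$. Almost surely, each player $j$ has a unique maximizer of $x_{jl}/E_l$, and then $\s(x',E)=\s(x,E)$ for all $x'$ close enough to $x$. Also $Z_{ik}(x,E)\ne\theta$ almost surely, because $Z_{ik}$ is strictly increasing in $E_0$ when the other clocks are fixed. Continuity at $(x,\theta)$ now follows by bounded convergence.

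As $\theta$ goes from $1$ to $L+1$, the sum $\sum_kp_{ik}(x,\theta)$ falls continuously from $m$ to $0$. Choose $\theta$ so that the sum equals $\lambda$, and let $P_i(x)=(p_{ik}(x,\theta))_{k\in M}$. Every coordinate is non-increasing in $\theta$, so this vector does not depend on which such $\theta$ we choose.

The map $P_i$ is continuous. Indeed, let $x^r\to x$, with corresponding thresholds $\theta^r$. Every subsequence has a further subsequence along which $\theta^r$ converges to some $\theta$. Along it, $P_i(x^r)$ converges to $(p_{ik}(x,\theta))_{k\in M}$. This vector has sum $\lambda$, and so it equals $P_i(x)$.

Thus $x\mapsto(P_i(x)/\lambda)_{i\in N}$ is a continuous map from a product of simplices to itself. By Brouwer's theorem it has a fixed point. This point and its thresholds satisfy (c).
\end{proof}

Our main result follows by combining the last two lemmas.

\begin{theorem}\label{thm:main}
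Every monotone game has a lottery over outcomes under which each player is content with probability at least $3-2\sqrt2$. Consequently, some outcome can be stabilized while at least $(3-2\sqrt2)n$ players receive no payment.
\end{theorem}
\begin{proof}
Take $x$ and the events $A_{ik}$ from Lemma~\ref{lem:fixed}, for a value of $\lambda$ to be chosen below. The lottery is $\s=\s(x,E)$. Fix a player $i$. Let $Q$ be the number of strategies $k$ for which $A_{ik}$ occurs, and let $I$ be the indicator that $s_i$ is one of them. By (c), $\Ex[Q]=\lambda$.

The events $\{s_i=k\}$ and $A_{ik}$ are $k$-favorable, with probabilities $x_{ik}$ and $\lambda x_{ik}$. Lemma~\ref{lem:overlap}, applied to each $k$ with $x_{ik}>0$, gives
\begin{equation}\label{eq:hit}
\Ex[I]=\sum_k\Pr[\{s_i=k\}\cap A_{ik}]\ge\sum_k\frac{\lambda x_{ik}}{1+\lambda}=\frac{\lambda}{1+\lambda}.
\end{equation}
If $I=1$, then by (b) player $i$ has at most $Q-1$ profitable deviations. In particular, she is content when $I=Q=1$. The quantity $2I-Q$ equals $1$ in that case and is at most $0$ otherwise. Therefore
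$$\Pr[i\text{ is content}]\ge\Ex[2I-Q]\ge\frac{2\lambda}{1+\lambda}-\lambda .$$
At $\lambda=\sqrt2-1$ the right-hand side is $3-2\sqrt2$. Summing over the players gives $\Ex[c(\s)]\ge(3-2\sqrt2)n$, and some outcome attains at least the mean.
\end{proof}

\textbf{Discussion.} The guarantee holds for each player separately. If contracts have different fixed costs for different players, we can therefore save a fraction $3-2\sqrt2$ of the total fixed cost. The theorem also holds when each player $i$ is restricted to a non-empty set $M_i\subseteq M$, as in~\cite{ASW}. We simply let $x_i$ range over probability vectors on $M_i$ and take all sums over $k\in M_i$, which is possible because $\sqrt2-1\le|M_i|$.

Together with Proposition~\ref{prop:three}, the theorem places the best constant between $3-2\sqrt2$ and $2/3$. We do not know its value. For $m$ up to about $190$, the guarantee of Theorem~\ref{thm:alg} is the larger of our two. We also do not know whether a constant fraction can be reached in polynomial time, or whether the unpaid players can be made stable against joint deviations.

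\subsection{Few Deviations for Almost Everybody}
Taking $\lambda$ large gives a weaker guarantee to nearly all of the players. The number of strategies again plays no role.

\begin{theorem}\label{thm:few}
For every $\epsilon\in(0,1)$, every monotone game has a lottery under which each player, with probability at least $1-\epsilon$, has fewer than $\frac4\epsilon\ln\frac4\epsilon$ profitable deviations. Consequently, in some outcome this bound holds for all but at most $\epsilon n$ players.
\end{theorem}
\emph{(Proof Sketch)} By~\eqref{eq:hit}, a player misses her threshold with probability at most $1/(1+\lambda)$. Otherwise she has fewer than $Q$ profitable deviations. In the Appendix we show that $Q$ has an exponential tail on the scale of its mean $\lambda$, and we complete the proof. $\blacksquare$

\medskip
The exceptional players cannot be avoided.

\begin{proposition}\label{prop:tournament}
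For every integer $d\ge1$, there is a monotone game with $2^{O(d)}$ players in which every outcome leaves some player with at least $d$ profitable deviations.
\end{proposition}
\begin{proof}
Erd\H{o}s~\cite{Erdos} showed that there is a tournament on $2^{O(d)}$ vertices with the following property: for every set $O$ of at most $2d$ vertices, some vertex outside $O$ has no arc into $O$. Take these vertices as the players, and create $d$ \emph{home} strategies for each of them. Let $u_i(k,S)=1$ if $k$ is a home of $i$. Let $u_i(k,S)=2$ if $k$ is a home of some $j\in S$ with an arc $i\to j$. All other utilities are $0$. This game is monotone.

Given an outcome, let $O$ be the set of players who are at one of their own homes. If $|O|\le2d$, then some player outside $O$ has no arc into $O$. Her utility is $0$, so each of her $d$ homes is a profitable deviation. If $|O|\ge2d+1$, then some player in $O$ has at least $d$ arcs into $O$. She can raise her utility from $1$ to $2$ by joining any of these players, and they are at distinct strategies.
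\end{proof}
Taking $\epsilon$ just below $1/n$ shows that the bound in Theorem~\ref{thm:few} must be at least of order $\log(1/\epsilon)$.

\section{Unpaid Players and Social Welfare}
An authority will usually care about the quality of the outcome as well. In an additive SCG, the social welfare is
$$u(\s)=\sum_iw_i^{s_i}+\sum_{\{i,j\}:\,s_i=s_j}w(i,j),$$
and $OPT$ denotes its maximum. Fixing the strategies of some players leaves a monotone game among the others, so our results give the following trade-off.

\begin{corollary}\label{cor:welfare}
Let $\s^*$ be any outcome of an additive SCG, and let $t\in\{0,\dots,n\}$. There is an outcome with welfare at least $(1-2t/n)\,u(\s^*)$ and at least $(3-2\sqrt2)t$ content players. Given $\s^*$, an outcome with the same welfare guarantee and at least $t/H_m$ content players can be computed in polynomial time.
\end{corollary}
\begin{proof}
Let $a_i$ be the sum of the terms of $u(\s^*)$ that involve player $i$. Then $\sum_ia_i\le2u(\s^*)$. Let $T$ consist of $t$ players with the smallest values of $a_i$. Every outcome that agrees with $\s^*$ outside $T$ has welfare at least
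$$u(\s^*)-\sum_{i\in T}a_i\ge(1-2t/n)\,u(\s^*).$$
Now apply Theorem~\ref{thm:main} or Theorem~\ref{thm:alg} to the monotone game on $T$ with utilities $u_i'(k,S)=u_i\big(k,S\cup(X_k(\s^*)\setminus T)\big)$. A player who is content in this game is content in the original one.
\end{proof}

With $\s^*$ optimal and $t=\lfloor\epsilon n/2\rfloor$, we keep $(1-\epsilon)OPT$ and leave at least $(3-2\sqrt2)\lfloor\epsilon n/2\rfloor$ players unpaid. A variant of the Price of Stability example in~\cite{AS} shows that the order $\epsilon n$ cannot be improved. Take $m=n$. Player $1$ gains one unit for each player who joins her. Each player $j\ge2$ receives $1/n$ from strategy $j$ and nothing else. Then $OPT\ge n-1$. If $c$ players are content, then at least $c-2$ players are away from player $1$, and the welfare is at most $n-c+2$. Welfare $(1-\epsilon)OPT$ therefore forces $c\le\epsilon n+3$.

\section{Games without Monotonicity}\label{sec:nonmono}
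Our model has two features: a player cares only about her own group, and she likes that group to grow. One may wonder whether the first feature alone is enough. It is not.

\begin{proposition}\label{prop:nonmono}
For every sufficiently large $m$, there is a game with $m$ strategies and utilities $u_i(k,S)\in\{0,1\}$, not monotone, in which every outcome has only an $O(\sqrt{\log m/m})$ fraction of content players.
\end{proposition}
\emph{(Proof Sketch)} Give every possible group a random leader, and let only leaders receive utility. An outcome has at most $m$ leaders. If $n$ is somewhat below $m^{3/2}$, then in every outcome almost all other players could become a leader by joining some group. The calculation is in the Appendix. $\blacksquare$

\appendix
\section*{Appendix}
\section{Proofs from Section~\ref{sec:main}}
We first bound the probability that events favorable to several different strategies occur together.

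\begin{lemma}\label{lem:moments}
Let $K\subseteq M$ have size $r\ge1$. For each $k\in K$, let $A_k$ be a $k$-favorable event of probability $p_k$. Then $\Pr[\bigcap_{k\in K}A_k]\le r!\prod_{k\in K}p_k$.
\end{lemma}
\begin{proof}
We may assume that $r\ge2$ and that every $p_k$ is positive. The indicator of $A_k$ is non-increasing in $E_k$ and non-decreasing in every other clock. Let $E'$ be an independent copy of $E$. Let $A'_k$ be the event that $E$, with its $k$-th coordinate replaced by $E'_k$, lies in $A_k$.

We replace the events $A_k$ by $A'_k$ one at a time, and claim that the probability of the intersection never decreases. At the step for $k$, let $C$ be the intersection of the other $r-1$ events in their current form. Condition on all variables except $E_k$ and $E'_k$. Then $A_k$ is a decreasing event of $E_k$, and $C$ is an increasing event of $E_k$. Moreover, $A'_k$ depends only on $E'_k$ and has the same probability as $A_k$. Under this conditioning,
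$$\Pr[A_k\cap C]\le\Pr[A_k]\Pr[C]=\Pr[A'_k\cap C],$$
which proves the claim.

Let $\tau_k\in[0,\infty]$ be the supremum of those $t>0$ for which $E_{-k}/t\in U_{A_k}$, or $0$ if there is none. Given $E$, the events $A'_k$ are independent and have probabilities $\pi_k=1-e^{-\tau_k}$. By H\"older's inequality,
$$\Pr\Big[\bigcap_{k\in K}A_k\Big]\le\Ex\Big[\prod_{k\in K}\pi_k\Big]\le\prod_{k\in K}\Ex[\pi_k^r]^{1/r}.$$
Finally, we have $\Pr[\tau_k>t]\le f_{A_k}(t)$ and $1-e^{-t}\le t$. Together with Lemma~\ref{lem:tail}, these give
\begin{align*}
\Ex[\pi_k^r]&=\int_0^\infty r(1-e^{-t})^{r-1}e^{-t}\Pr[\tau_k>t]\,dt\ \le\ \int_0^\infty rt^{r-1}e^{-t}f_{A_k}(t)\,dt\\
&=\int_0^\infty r(r-1)T^{r-2}\int_T^\infty e^{-t}f_{A_k}(t)\,dt\,dT\\
&\le\int_0^\infty r(r-1)T^{r-2}\,p_ke^{-T/p_k}\,dT\ =\ r!\,p_k^r.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Put $\lambda=\frac2\epsilon-1$ and $d=\frac4\epsilon\ln\frac4\epsilon$. If $m<\lambda$, then $m<d$ and every outcome has the required property. Otherwise, take the lottery given by Lemma~\ref{lem:fixed} for this $\lambda$. Fix a player $i$, and define $I$ and $Q$ as in the proof of Theorem~\ref{thm:main}. By~\eqref{eq:hit}, $\Pr[I=0]\le\epsilon/2$.

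By Lemma~\ref{lem:moments}, for every $r\ge1$,
$$\Ex\binom Qr=\sum_{|K|=r}\Pr\Big[\bigcap_{k\in K}A_{ik}\Big]\le r!\sum_{|K|=r}\prod_{k\in K}\lambda x_{ik}\le\lambda^r .$$
The binomial theorem now gives $\Ex[(1+\frac1{2\lambda})^Q]\le\sum_{r\ge0}2^{-r}=2$. Since $\ln(1+\frac1{2\lambda})\ge\frac1{2\lambda+1}\ge\frac\epsilon4$, Markov's inequality yields
$$\Pr[Q\ge d]\le2e^{-\epsilon d/4}=\epsilon/2 .$$
With probability at least $1-\epsilon$ we therefore have both $I=1$ and $Q<d$. In that case player $i$ has fewer than $d$ profitable deviations. The statement about a single outcome follows by summing over the players.
\end{proof}

\section{Proofs from Section~\ref{sec:nonmono}}
\begin{proof}[Proof of Proposition~\ref{prop:nonmono}]
Let $n=\lfloor m^{3/2}/(4\sqrt{\ln m})\rfloor$, and let $m$ be large enough that $n\ge m\ge4$. For each strategy $k$ and each non-empty $T\subseteq N$, choose a leader $\ell(k,T)\in T$ uniformly and independently. Set $u_i(k,S)=1$ if $\ell(k,S\cup\{i\})=i$, and $u_i(k,S)=0$ otherwise.

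Fix an outcome $\s$. Call player $i$ \emph{stuck} if $V_{ik}(\s)=0$ for all $k\ne s_i$. By the inequality between the arithmetic and harmonic means, this has probability
$$\prod_{k\ne s_i}\Big(1-\frac1{|X_k(\s)|+1}\Big)\le\exp\Big(-\frac{(m-1)^2}{n+m}\Big)\le\exp\Big(-\frac{m^2}{4n}\Big).$$
The pairs $(k,X_k(\s)\cup\{i\})$ with $k\ne s_i$ are all distinct, so different players are stuck independently. There are $m^n$ outcomes and at most $n^m\le m^n$ sets of $m$ players. Since $m^3\ge16n^2\ln m$, the probability that some outcome has $m$ stuck players is at most
$$\exp\Big(2n\ln m-\frac{m^3}{4n}\Big)\le\exp(-2n\ln m)<1 .$$
Fix leaders for which this does not happen. A content player either leads her own group or is stuck, so every outcome has fewer than $2m$ content players. Finally, $2m/n=O(\sqrt{\log m/m})$.
\end{proof}

\end{document}
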